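# An Order-Optimal Inertial Probing Method for Split Common Fixed Point Problems with Nonexpansive or Smooth Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly the summed residual $(I-U)x+A^*(I-T)Ax$ of a consistent split common fixed point problem in Hilbert spaces can be reduced to norm $\varepsilon$. Each of the two quasi-nonexpansive mappings is assumed either to be nonexpansive, and possibly nonsmooth, or to have a Lipschitz derivative. We show that methods moving only along summed residuals need order $\varepsilon^{-2}$ evaluations in the high-dimensional worst case, whatever their inertial parameters and stepsizes. We then propose an algorithm that applies inertial extrapolation to one mapping at a time and needs only $O(\varepsilon^{-3/2})$ evaluations. It uses no derivatives, operator norms or smoothness constants. In high dimension, no randomized method has a better order, even with access to derivatives. For arbitrary quasi-nonexpansive mappings satisfying the usual demiclosedness condition, the algorithm converges weakly to a solution.

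## 1. Introduction

Many models in signal recovery and image reconstruction constrain both an unknown and its image under a linear mapping. When the constraints are fixed point sets, one obtains the split common fixed point problem: find $x\in H_1$ such that

$$x\in F(U),\qquad Ax\in F(T). \tag{1}$$

Here $H_1,H_2$ are real Hilbert spaces, $A\colon H_1\to H_2$ is bounded and linear, and $F(U),F(T)$ are the fixed point sets of $U\colon H_1\to H_1$ and $T\colon H_2\to H_2$. For metric projections, (1) is the split feasibility problem [1, 2].

Censor and Segal [3] solved (1) by the iteration

$$x^{k+1}=U\big(x^k-\tau A^*(I-T)Ax^k\big),$$

whose stepsize depends on $\|A\|$. Moudafi [4] treated quasi-nonexpansive mappings, and Cui and Wang [5] removed the dependence on $\|A\|$. Wang [6] proposed to move along the *summed residual*

$$Gx=(I-U)x+A^*(I-T)Ax .$$

Zhang and Cui [7] combined this direction with inertia:

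$$w^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=w^k-\tau_kGw^k,\qquad \tau_k=\frac{r(w^k)^2}{2\|Gw^k\|^2}, \tag{2}$$

where $r(x)^2=\|(I-U)x\|^2+\|(I-T)Ax\|^2$. For a consistent problem with quasi-nonexpansive mappings, the zeros of $G$ are exactly the solutions, and $\|Gw^k\|$ is the quantity in their stopping test. They proved weak convergence. The inertial term is meant to make the method faster, but no faster rate is established in [7]. Without inertia, [7, Lemma 5] gives $\|Gx^k\|\le\varepsilon$ within $O(\varepsilon^{-2})$ steps. The question is whether inertia, or any other device, can lower this exponent.

If both mappings are nonexpansive, Halpern's iteration [8] gives the order $\varepsilon^{-1}$ [9, 10]. This order is optimal [11], is attainable without knowing the constants [12], and is not improved by derivatives [13]. For quasi-nonexpansive mappings, $G$ need not be monotone, although it satisfies the Minty condition. The standard first-order bound under that condition is again $\varepsilon^{-2}$ [14]. Lin and Jordan [15] obtain better orders for smooth operators by using derivatives of the whole operator.

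None of these improvements covers the mixed case, in which one mapping is nonsmooth and the other is not nonexpansive. For example, $T$ may be the projection onto a data constraint, while $U$ is a gradient step for a smooth star-convex function with a unique minimizer.

In this paper, we determine the complexity of finding $\|Gx\|\le\varepsilon$ when each mapping is either nonexpansive or quasi-nonexpansive with a Lipschitz derivative. The answer depends on whether the two residuals are summed or kept apart.

1. Methods that move in the span of values of $G$ need order $\varepsilon^{-2}$ evaluations (Theorem 3). Thus no choice of $\theta_k$ and $\tau_k$ improves the worst-case order of (2). The same holds for every deterministic method that treats $Gx=0$ as a black-box equation.
2. A parameter-free algorithm that extrapolates inside one mapping, while the other is held fixed, needs only $O(\varepsilon^{-3/2})$ evaluations (Theorem 2). It also converges weakly under the assumptions of [7] on $U$ and $T$ (Theorem 1).
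3. The order $\varepsilon^{-3/2}$ is optimal among randomized methods, even those given derivatives of all orders (Theorem 4).

In both lower bounds, the dimension may grow as $\varepsilon\to0$.

The idea of running an accelerated method until its hypothesis visibly fails, and then exploiting the failure, is due to Carmon et al. [16] in nonconvex minimization. Here there is no objective function to decrease, and we turn the failure into a separating half-space. The lower bounds use the chain and rotation techniques of [17, 18].

## 2. Preliminary

Throughout, $U$ and $T$ are quasi-nonexpansive and the solution set $\mathcal S$ of (1) is nonempty. We write $V'=I-V$ for a mapping $V$ between vectors, and $\Lambda=1+\|A\|^2$. The letters $c,C$ denote positive absolute constants, which may change from line to line. An *evaluation* consists of at most one application of each of $U,T,A,A^*$.

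**Definition 1.** A mapping $V\colon H\to H$ is *nonexpansive* if it is 1-Lipschitz. It is *quasi-nonexpansive* if $F(V)\ne\varnothing$ and $\|Vx-z\|\le\|x-z\|$ for all $x\in H$ and $z\in F(V)$. The mapping $V'$ is *demiclosed at 0* if $x^k\rightharpoonup x$ and $V'x^k\to0$ imply $x\in F(V)$.

To treat both mappings at once, put $(V_1,B_1)=(U,I)$ and $(V_2,B_2)=(T,A)$, and define

$$G_i=B_i^*V_i'B_i,\qquad e_i(x,y)=\|V_iB_ix-V_iB_iy\|^2-\|B_ix-B_iy\|^2 .$$

Then $G=G_1+G_2$, and $e_i\le0$ if $V_i$ is nonexpansive.

**Definition 2.** Problem (1) satisfies *condition (H)* if, for each $i\in\{1,2\}$, either $V_i$ is nonexpansive, in which case we put $M_i=0$, or $V_i$ has an $M_i$-Lipschitz Fréchet derivative. We then set

$$M=\sqrt\Lambda\,\max\{M_1,\|A\|^2M_2\}.$$

**Lemma 1** (see [19]). *The inequality $\|Vx-z\|\le\|x-z\|$ is equivalent to $2\langle V'x,x-z\rangle\ge\|V'x\|^2$. If $V$ is quasi-nonexpansive, then $F(V)$ is closed and convex.*

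Lemma 1 and the inequality $\|p+A^*q\|^2\le\Lambda(\|p\|^2+\|q\|^2)$ give, as in [7],

$$\Lambda^{-1}\|Gx\|^2\le r(x)^2\le2\langle Gx,x-z\rangle,\qquad z\in\mathcal S. \tag{3}$$

**Lemma 2** (see [19]). *If $\lim_k\|x^k-z\|$ exists for every $z\in\mathcal S$ and all weak cluster points of $\{x^k\}$ lie in $\mathcal S$, then $\{x^k\}$ converges weakly to a point of $\mathcal S$.*

**Lemma 3** (see [20]). *Let $a_j\ge0$ satisfy $a_{j+1}\le(1-\alpha_j)a_j+\alpha_jb_j$, where $\alpha_j\in[0,1]$, $\sum_j\alpha_j=\infty$ and $\limsup_j b_j\le0$. Then $a_j\to0$.*

**Lemma 4** (see [21]). *A nonexpansive mapping from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space.*

## 3. The Proposed Algorithm

**Algorithm 1.** Choose $x^0\in H_1$ and set $\tau=1/2$. Given the anchor $x=x^k$, perform the following *cycle*.

*Step 1 (anchored steps).* Put $y^0=x$. For $j=0,1,\dots$, evaluate $Gy^j$ and stop if it is zero. Otherwise proceed as follows.

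(a) Check the inequalities
$$2\tau\|Gy^j\|^2\le r(y^j)^2, \tag{4}$$
$$\tau\|Gy^j-Gy^{j-1}\|^2\le\sum_{i=1}^2\|V_i'B_iy^j-V_i'B_iy^{j-1}\|^2\qquad(\text{if } j\ge1). \tag{5}$$
If one fails, *abort* the cycle, halve $\tau$, and start a new cycle from the same anchor, reusing the evaluation there.

(b) If $j\ge1$ and, for some $i\in\{1,2\}$,
$$\tau(j+1)\,e_i(y^j,y^{j-1})>\|y^j-y^{j-1}\|^2, \tag{6}$$
fix such an $i$, put $n=j$, and go to Step 2.

(c) Otherwise *accept* the index $j$ and put
$$v^j=y^j-\tau Gy^j,\qquad y^{j+1}=x+\lambda_j(v^j-x),\qquad\lambda_j=\frac{j+1}{j+4}.$$

*Step 2 (inertial probes).* Let $v$ be a point among $v^0,\dots,v^{n-1}$ farthest from $x$, and put
$$D=\|v-x\|,\qquad y=y^{n-1},\qquad h=\frac{y^n-y^{n-1}}{\|y^n-y^{n-1}\|}.$$
Start with $p=y$ and $t=\max\{D,\sqrt\tau\,r(y)\}$. A *probe* computes
$$w^\pm=y\pm th,\qquad g=G_{3-i}y+\tfrac12(G_iw^++G_iw^-),\qquad b=\tfrac18e_i(w^+,w^-).$$
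It *succeeds* if $25b>t\|g\|$. In that case, set $p=y-bg/\|g\|^2$, double $t$, and probe again. At the first unsuccessful probe, put $t_*=t$ and go to Step 3.

*Step 3 (new anchor).* *Complete* the cycle by setting
$$x^{k+1}=\tfrac14(x+v+y^n+p).$$

The *iterates* of the algorithm are the points $y^j$ of all cycles, in the order in which they are generated.

**Remark 1.** Inequality (4) says that $\tau$ does not exceed the stepsize in (2). Both (4) and (5) hold whenever $\tau\le1/(2\Lambda)$. Hence only finitely many cycles are aborted, we always have $\tau>1/(4\Lambda)$, and the sum of $1/\tau$ over the aborted cycles is less than $4\Lambda$. A similar halving rule appears in [12]. If the algorithm stops, its last iterate is a solution by (3).

**Remark 2.** The points $w^\pm$ are forward and backward inertial extrapolations along the last step. Only the mapping that was seen to expand is evaluated there, so $g$ need not be a combination of values of $G$. The algorithm stores a fixed number of vectors and is not told which mapping is smooth.

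## 4. Convergence Analysis

The first two lemmas use only quasi-nonexpansiveness.

**Lemma 5.** *Suppose that the indices $0,\dots,n-1$, with $n\ge1$, are accepted in a cycle with anchor $x$. Let $D=\max_{j<n}\|v^j-x\|$, $c_j=(j+1)(j+2)(j+3)$ and $z\in\mathcal S$. Then none of the points $y^0,\dots,y^n,v^0,\dots,v^{n-1}$ is farther from $z$ than $x$ is, and*

$$\|x-z\|^2-\|y^n-z\|^2\ge\frac\tau2\sum_{j<n}\frac{c_j}{c_n}\,r(y^j)^2. \tag{7}$$

*Moreover, for $0\le j<n$,*

$$\|y^{j+1}-y^j\|\le\frac{3D}{j+4},\qquad\tau\|Gy^j\|\le\frac{6D}{j+4}. \tag{8}$$

*Proof.* By (3) and (4),
$$\|v^j-z\|^2\le\|y^j-z\|^2-\tfrac\tau2r(y^j)^2 .$$
Let $s_j=\|x-z\|^2-\|y^j-z\|^2$. Convexity gives $s_{j+1}\ge\lambda_j\big(s_j+\frac\tau2r(y^j)^2\big)$. Since $s_0=0$ and $\lambda_j=c_j/c_{j+1}$, the first assertion and (7) follow by induction.

For $1\le j<n$, write $u=y^j-y^{j-1}$ and $q_i=V_i'B_iy^j-V_i'B_iy^{j-1}$. Then $e_i(y^j,y^{j-1})=\|q_i\|^2-2\langle q_i,B_iu\rangle$. Since (5) holds and (6) fails for both $i$,

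$$\|v^j-v^{j-1}\|^2\le\|u\|^2+\tau\sum_{i=1}^2e_i(y^j,y^{j-1})\le\Big(1+\frac2{j+1}\Big)\|u\|^2\le\Big(\frac{j+2}{j+1}\Big)^2\|u\|^2 .$$

We also have
$$y^{j+1}-y^j=\lambda_j(v^j-v^{j-1})+\frac{3}{(j+3)(j+4)}(v^{j-1}-x).$$
Thus $a_j=(j+3)(j+4)\|y^{j+1}-y^j\|$ satisfies $a_j\le a_{j-1}+3D$. As $a_0\le3D$, we get $a_j\le3(j+1)D$, which gives the first bound in (8). The second follows from
$$\tau Gy^j=(y^j-y^{j+1})+\frac3{j+4}(x-v^j).\qquad\square$$

**Lemma 6.** *Step 2 is well defined and ends after finitely many probes. For $z\in\mathcal S$, the decrease $P=\|x^k-z\|^2-\|x^{k+1}-z\|^2$ in a completed cycle satisfies*

$$P\ge\tfrac14\big(\|x^k-z\|^2-\|y^n-z\|^2\big),\qquad P\ge10^{-4}\,t_*^2. \tag{9}$$

*Proof.* Inequality (6) implies $y^n\ne y^{n-1}$. Also, $D\ge\|v^0-x\|=\tau\|Gx\|>0$.

Put $q^\pm=V_i'B_iw^\pm$. Applying Lemma 1 to each mapping separately gives
$$\langle G_{3-i}y,y-z\rangle\ge0,\qquad\langle G_iw^\pm,y-z\rangle\ge\tfrac12\|q^\pm\|^2\mp t\langle q^\pm,B_ih\rangle .$$
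Since $\|q^+\|^2+\|q^-\|^2\ge\frac12\|q^+-q^-\|^2$, it follows that
$$\langle g,y-z\rangle\ge\tfrac18\|q^+-q^-\|^2-\tfrac t2\langle q^+-q^-,B_ih\rangle=b .$$
A successful probe has $b>0$, and hence $g\ne0$. The point $p$ that it produces satisfies

$$\|p-z\|^2\le\|y-z\|^2-\frac{b^2}{\|g\|^2}\le\|x-z\|^2-\frac{t^2}{625}. \tag{10}$$

Therefore only finitely many probes succeed.

The squared norm of the mean of four vectors equals the mean of their squared norms minus $1/16$ of the sum of their six squared mutual distances. Together with $\|v-z\|\le\|x-z\|$, this yields
$$P\ge\frac{D^2}{16}+\frac{\|x-z\|^2-\|y^n-z\|^2}4+\frac{\|x-z\|^2-\|p-z\|^2}4 .$$
All three terms are nonnegative, which proves the first inequality in (9).

If some probe succeeds, the last successful one has $t=t_*/2$, and (10) gives the second inequality. Otherwise $t_*=\max\{D,\sqrt\tau\,r(y)\}$. Since $c_{n-1}/c_n\ge1/4$, inequality (7) then gives $P\ge D^2/16+\tau r(y)^2/32\ge t_*^2/32$. $\square$

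**Theorem 1.** *Let $U$ and $T$ be quasi-nonexpansive, let $\mathcal S\ne\varnothing$, and let $U'$ and $T'$ be demiclosed at 0. Then Algorithm 1 either stops at a solution or generates iterates that converge weakly to a solution.*

*Proof.* Assume that the algorithm does not stop. By (3) and demiclosedness, if a bounded sequence satisfies $Gu^k\to0$, then all its weak cluster points lie in $\mathcal S$.

Suppose first that infinitely many cycles are completed, and let $D_k$ be the value of $D$ in the cycle that produces $x^{k+1}$. By (9), $\{\|x^k-z\|\}$ is nonincreasing for each $z\in\mathcal S$, and $D_k\to0$. Since $\|Gx^k\|\le4\Lambda D_k$, Lemma 2 shows that $\{x^k\}$ converges weakly to a solution. The iterates of that cycle lie within $D_k$ of $x^k$, and only finitely many cycles are aborted. Hence the iterates have the same weak limit.

Otherwise, Step 1 of some cycle runs forever. Let $x$ be its anchor and let $z$ be the projection of $x$ onto $\mathcal S$. Lemma 5 gives $\|v^j-x\|\le2\|x-z\|$ for all $j$, so $Gy^j\to0$ by (8). Consequently, $\limsup_j\langle x-z,y^j-z\rangle\le0$. Moreover,
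$$\|y^{j+1}-z\|^2\le\lambda_j\|y^j-z\|^2+2(1-\lambda_j)\langle x-z,y^{j+1}-z\rangle .$$
Lemma 3 gives $y^j\to z$. $\square$

We next use condition (H). The following lemma shows that a short cycle is compensated by a long probe.

**Lemma 7.** *Under (H), every completed cycle satisfies $8M\tau(n+1)\,t_*>1$.*

*Proof.* Let $\sigma=1/(\tau(n+1))$, so that $\sigma\le2\Lambda$. It suffices to show that a probe with $t\ge D$ and $8Mt\le\sigma$ succeeds.

By (6), $V_i$ is not nonexpansive. Hence the curve $f(s)=V_iB_i(y+sh)$ has a $\mu$-Lipschitz derivative, where $\mu=M/\sqrt\Lambda$. Put $\beta=\|B_ih\|\le\sqrt\Lambda$ and $\ell=\|y^n-y^{n-1}\|$. By (8), $\ell\le t$. Thus both difference quotients
$$\frac{f(\ell)-f(0)}\ell,\qquad\frac{f(t)-f(-t)}{2t}$$
lie within $\mu t/2$ of the derivative of $f$ at 0.

By (6), the first quotient has norm greater than $\sqrt{\beta^2+\sigma}$. The norm $\xi$ of the second therefore satisfies
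$$\xi^2\ge\beta^2+\sigma-2\mu t\sqrt{\beta^2+\sigma}\ge\beta^2+\sigma-4Mt\ge\beta^2+\frac\sigma2 .$$
It follows that $b=t^2(\xi^2-\beta^2)/2\ge\sigma t^2/4$.

On the other hand, $g=Gy-\frac12B_i^*\big(f(t)+f(-t)-2f(0)\big)$. By (8),
$$\|g\|\le6\sigma D+\tfrac12Mt^2\le\big(6+\tfrac1{16}\big)\sigma t .$$
Since $25/4>6+1/16$, the probe succeeds. $\square$

**Theorem 2.** *Let $U$ and $T$ be quasi-nonexpansive, let $\mathcal S\neq\varnothing$, and assume (H). Put $R=\operatorname{dist}(x^0,\mathcal S)$. For all $\varepsilon>0$ and $\eta\in(0,\infty]$, Algorithm 1 generates an iterate $y$ with*

$$\|Gy\|\le\varepsilon\quad\text{and}\quad r(y)\le\eta \tag{11}$$

*within*

$$C\left(1+\frac{\Lambda R}\varepsilon+\Lambda R^2\min\Big\{\frac{\sqrt M}{\varepsilon^{3/2}},\frac\Lambda{\varepsilon^2}\Big\}+\frac{\Lambda R^2}{\eta^2}\right) \tag{12}$$

*evaluations. Without (H), the same conclusion holds with $M=\infty$.*

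*Proof.* Let $z$ be the projection of $x^0$ onto $\mathcal S$. All anchors and iterates lie within $R$ of $z$. Consider an initial part of the run that ends at an iterate and in which no earlier iterate satisfies (11). It suffices to bound the cost of every such part by (12).

Suppose that the indices $0,\dots,n-1$, with $n\ge1$, are accepted in one of its cycles. Consider the indices $j$ with $\lfloor n/2\rfloor\le j<n$. There are two cases.

(A) One of them has $\|Gy^j\|>\varepsilon$. Then (8) gives $D\ge(n+1)\tau\varepsilon/12$.

(B) All of them have $r(y^j)>\eta$. There are at least $n/2$ such indices, and each has $c_j/c_n\ge1/8$. Then (7) gives $\|x-z\|^2-\|y^n-z\|^2\ge n\tau\eta^2/32$.

Since $D\le2R$, in either case
$$n\le\frac1\tau\Big(\frac{24R}\varepsilon+\frac{32R^2}{\eta^2}\Big).$$
An aborted cycle costs $n$ evaluations beyond the one at its anchor, which we charge to the next cycle. The last, unfinished cycle costs $n+1$. By Remark 1, these cycles together cost at most $C(1+\Lambda R/\varepsilon+\Lambda R^2/\eta^2)$.

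Now take a completed cycle with $m$ successful probes. Its cost is $n+2m+3\le2^{m+1}(n+1)$.

In case (A), $t_*\ge2^m(n+1)\tau\varepsilon/12$. By (9), the cost is at most $CP/(\tau\varepsilon)^2$. Under (H), Lemma 7 shows that $M>0$ and gives in addition

$$t_*^2\ge\Big(\frac{2^m(n+1)\tau\varepsilon}{12}\Big)^{3/2}\Big(\frac1{8M\tau(n+1)}\Big)^{1/2}\ge c\,2^m(n+1)\,\frac{\tau\varepsilon^{3/2}}{\sqrt M}.$$

Thus the cost is also at most $CP\sqrt M/(\tau\varepsilon^{3/2})$.

In case (B), $t_*\ge2^m\sqrt\tau\,\eta$. The two inequalities in (9) give $P\ge c(n+4^m)\tau\eta^2$, so the cost is at most $CP/(\tau\eta^2)$.

Finally, $1/\tau<4\Lambda$, and the decreases $P$ sum to at most $R^2$. Summing over the completed cycles proves (12). $\square$

An error bound turns this into an estimate of the distance to $\mathcal S$.

**Corollary 1.** *In the setting of Theorem 2, assume (H) and $x^0\notin\mathcal S$. Suppose that $\operatorname{dist}(x,\mathcal S)\le\kappa\|Gx\|$ whenever $\|x-x^0\|\le2R$. Let $\varepsilon_l=2^{-l}\|Gx^0\|$. For $l=1,2,\dots$, restart Algorithm 1 from the first iterate with $\|Gy\|\le\varepsilon_l$. Then a point within $\kappa\varepsilon_l$ of $\mathcal S$ is found after at most*
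$$C\big(\Lambda\kappa\,l+\Lambda\kappa^2\sqrt{M\varepsilon_0}\big)$$
*evaluations.*

*Proof.* All iterates stay within $R$ of the projection of $x^0$ onto $\mathcal S$, so the error bound applies to them. Stage $l$ therefore starts within $2\kappa\varepsilon_l$ of $\mathcal S$. By Theorem 2 with $\eta=\infty$, it costs at most $C(1+\Lambda\kappa+\Lambda\kappa^2\sqrt{M\varepsilon_l})$. Inequality (3) at $x^0$ gives $2\Lambda\kappa\ge1$. Summing over the stages finishes the proof. $\square$

For comparison, [7, Lemma 5] guarantees one halving of the distance per $O(\Lambda^2\kappa^2)$ steps of (2) without inertia.

## 5. Lower Bounds

In this section, $H_1=H_2$ and $A=I$. We fix a $C^\infty$ function $\chi\colon\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/3,\infty)$.

We first show that the acceleration in Theorem 2 cannot be obtained from $G$ alone. The proof needs a bounded Lipschitz mapping without approximate fixed points. Such mappings are known to exist in infinite dimensions [22]. The explicit version below, which enlarges supports by only one coordinate, uses amplification and truncation in the spirit of [23].

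**Lemma 8.** *For every $m\ge1$, there is a 10-Lipschitz mapping $\Phi\colon\mathbb R^m\to\mathbb R^m$ with $\|\Phi(v)\|\le3$ for all $v$, such that*

*(i) if $v_j=0$ for all $j>k$, then $\Phi(v)_j=0$ for all $j>k+1$;*

*(ii) if $v_m=0$, then $\|v-\Phi(v)\|\ge1/2$.*

*Proof.* Put
$$t_j(v)=\Big(\sum_{l\ge j}v_l^2\Big)^{1/2},\qquad\bar v_j=\min\{|v_j|,1\},\qquad\vartheta(t)=\min\{1,\max\{0,2-2t\}\},$$
and define
$$\Phi(v)_1=1,\qquad\Phi(v)_{j+1}=2\bar v_j\,\vartheta(t_{j+1}(v))\quad(1\le j<m).$$
Property (i) is immediate.

The set $J(v)=\{j<m: t_{j+1}(v)<1\}$ is a final interval of indices. Separating its first element, if any, from the others gives $\sum_{j\in J(v)}\bar v_j^2\le2$. Hence $\|\Phi(v)\|^2\le9$.

Each $t_j$ is 1-Lipschitz and $\vartheta$ is 2-Lipschitz, so
$$\tfrac12|\Phi(v)_{j+1}-\Phi(w)_{j+1}|\le|v_j-w_j|+2\|v-w\|\max\{\bar v_j1_{J(v)}(j),\,\bar w_j1_{J(w)}(j)\}.$$
The vector of these maxima has norm at most 2. Thus $\Phi$ is 10-Lipschitz.

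Let $v_m=0$. If $\|v\|<1/2$, the first coordinate gives (ii). Otherwise, let $j<m$ be the last index with $t_j(v)\ge1/2$. Then $\Phi(v)_{l+1}=2\bar v_l$ for $j\le l<m$. Therefore $t_{j+1}(\Phi(v))\ge2\min\{t_j(v),1\}\ge1$, whereas $t_{j+1}(v)<1/2$. This proves (ii). $\square$

Call an instance of (1) *normalized* if $A=I$, $T$ is nonexpansive, $U$ is quasi-nonexpansive with a 1-Lipschitz derivative, and $\operatorname{dist}(0,\mathcal S)\le2$.

**Theorem 3.** *There is an absolute constant $c>0$ such that the following hold for every integer $N\ge0$.*

*(i) There is a finite-dimensional normalized instance on which every sequence with*
$$w^0=0,\qquad w^k\in\operatorname{span}\{Gw^0,\dots,Gw^{k-1}\} \tag{13}$$
*satisfies $\|Gw^k\|\ge c/\sqrt{N+1}$ for $0\le k\le N$.*

*(ii) Consider any deterministic method in $\ell^2$ that receives only $Gw$, $\|U'w\|$ and $\|T'Aw\|$ at each query point $w$. There is a normalized instance on which its first $N+1$ query points satisfy the same bound.*

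*Proof.* We construct two residuals that cancel exactly in one coordinate, which $G$ therefore never reveals.

Let $m=N+1$, $d=2m$ and $a=d^{-1/2}$. Work in $H=\mathbb R^d\times\mathbb R$, and put $z=(a\mathbf 1,-1)$, where $\mathbf 1=(1,\dots,1)$. Then $\|z\|=\sqrt2$. Define
$$Zx=(0,x_1,\dots,x_{d-1}),\qquad(Ex)_j=\frac{x_{2j}-x_{2j-1}}{\sqrt2}\quad(1\le j\le m).$$
We have $EE^*=I$ and $E\mathbf 1=0$. Moreover,

$$q(h):=2\langle(I-Z)h,h\rangle=\|(I-Z)h\|^2+h_d^2\ge\|Eh\|^2. \tag{14}$$

Let $X_k=\{(x,0):x_j=0\text{ for }j>2k\}$. Finally, let $\alpha>0$ be a small absolute constant, and put $\delta=\alpha^2a^2$ and $\gamma=\alpha/80$. The constants $C$ below do not depend on $\alpha$ or $N$.

*The mapping $U$.* For $(v,\zeta)\in\mathbb R^m\times\mathbb R$, put $\psi=\chi((\|v\|^2+\zeta^2)/8)$ and
$$V(v,\zeta)=(1-\delta)\Big(\sqrt{1+\alpha\psi\zeta^2}\;v,\ \sqrt{1-\alpha\psi\|v\|^2}\;\zeta\Big).$$
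Then $\|V(v,\zeta)\|=(1-\delta)\|(v,\zeta)\|$. The mapping $V-(1-\delta)I$ vanishes outside the ball of radius 2. By the chain rule, its first two derivatives are bounded by $C\alpha$.

With $L(x,s)=(Ex,s)$, define
$$Uw=w-L^*V'\big(L(w-z)\big).$$
This mapping preserves the component of $w-z$ in $\ker L$, and it multiplies the norm of the orthogonal component by $1-\delta$. Hence $F(U)=z+\ker L$ and $U$ is quasi-nonexpansive. For small $\alpha$, its derivative is 1-Lipschitz.

Write $V(v,1)=\big((1+\phi(v))v,\,1-\omega(v)\big)$, where $1+\phi(v)=(1-\delta)\sqrt{1+\alpha\psi}$, and put $\phi_0=\phi(0)$. Then
$$U'(x,0)=\big(-\phi(v)E^*v,\ \omega(v)\big),\qquad v=Ex.$$
We have $\phi(v)\le\phi_0$, with equality for $\|v\|\le1$. The function $\omega$ is $C\alpha$-Lipschitz and $\omega(0)=\delta$. Expanding the square roots gives

$$|\phi_0-\alpha/2|\le C\alpha^2,\qquad0\le\omega(v)\le\delta+(\alpha/2+C\alpha^2)\|v\|^2. \tag{15}$$

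*The mapping $T$.* Let $\Psi(v)=\frac a{24}\Phi(24v/a)$. This mapping is 10-Lipschitz and $\|\Psi(v)\|\le a/8$. Set $T'z=0$. For $(x,0)\in X_N$, write $u=x-a\mathbf 1$ and $v=Ex=Eu$, and set
$$T'(x,0)=\big(\gamma(I-Z)u-2\gamma E^*\Psi(v)+\phi_0E^*v,\ -\omega(v)\big).$$
We claim that $T=I-T'$ is nonexpansive on $X_N\cup\{z\}$. Equivalently, for all $w,\tilde w$ in this set,

$$\|T'w-T'\tilde w\|^2\le2\langle T'w-T'\tilde w,w-\tilde w\rangle. \tag{16}$$

First let $w,\tilde w\in X_N$, with $w-\tilde w=(h,0)$. By (14), the left side of (16) is at most $C\alpha^2q(h)$. For small $\alpha$, the right side is at least
$$\gamma q(h)+(2\phi_0-40\gamma)\|Eh\|^2\ge\gamma q(h).$$

Next let $w=(x,0)\in X_N$ and $\tilde w=z$, so that $w-z=(u,1)$. Since $x_d=0$, we have $q(u)\ge\max\{a^2,\|v\|^2\}$. The left side of (16) is thus at most $C\alpha^2q(u)$. By (15), the right side satisfies
$$\gamma q(u)-4\gamma\langle\Psi(v),v\rangle+2\phi_0\|v\|^2-2\omega(v)\ge\big(\gamma/2-C\alpha^2\big)q(u).$$

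As $\gamma=\alpha/80$, a sufficiently small absolute $\alpha$ gives (16) in both cases. Extend $T$ to $H$ by Lemma 4. Then $z\in\mathcal S$, and the instance is normalized.

*The summed residual.* On $X_N$, the last coordinates of $U'$ and $T'$ cancel:
$$G(x,0)=\big(\gamma(I-Z)u-2\gamma E^*\Psi(v)+(\phi_0-\phi(v))E^*v,\ 0\big).$$
Since $(I-Z)\mathbf 1=(1,0,\dots,0)$, Lemma 8(i) gives $G(X_k)\subseteq X_{k+1}$ for $k\le N$. The even coordinates of $G(x,0)$ form the vector
$$\sqrt2\,\gamma\big(v-\Psi(v)\big)+\frac{\phi_0-\phi(v)}{\sqrt2}\,v .$$
If $\|v\|\le1$, the second term vanishes. As $v_m=0$, Lemma 8(ii) bounds the norm below by $\sqrt2\gamma a/48$. If $\|v\|>1$, the norm is at least $\sqrt2\gamma(1-1/8)$, because $\phi_0\ge\phi(v)$.

Thus $\|Gw\|\ge c/\sqrt{N+1}$ on $X_N$. A sequence satisfying (13) has $w^k\in X_k$ for $k\le N$, which proves (i).

*General deterministic methods.* For a linear isometry $O\colon H\to\ell^2$, the mappings $I-OU'O^*$ and $I-OT'O^*$ form a normalized instance with summed residual $OGO^*$. We choose the columns of $O$ during the run.

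When $w^k$ is queried, the first $2k$ columns are already fixed. Choose the next two orthonormal, and orthogonal to the earlier columns and to $w^0,\dots,w^k$. After the query $w^N$, choose the last column in the same way. Then $O^*w^k\in X_k$, and the answer at $w^k$ depends only on the first $2k+2$ columns. The answers are therefore consistent with the final instance, and the bound on $X_N$ proves (ii). $\square$

**Remark 3.** Started from $x^0=x^1=0$, the points $w^k$ of (2) satisfy (13), up to a shift of the index, for arbitrary real $\theta_k$ and $\tau_k$. These parameters may be random or chosen with full knowledge of the instance. Variants with several inertial terms, or with anchoring at the initial point, also satisfy (13). On normalized instances, none of them has a better worst-case order than (2) without inertia.

We finally show that Theorem 2 has the best possible order. Flattening a chain near the origin to hide its derivatives is a device used in [13, 18].

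**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $R,K>0$ and $0<\varepsilon\le c\min\{R,KR^2\}$, and let the dimension $\nu$ be sufficiently large. Consider any randomized method in $\mathbb R^\nu$ that receives the values and all existing derivatives of $U$ and $T$ at each query point. Then there is an instance such that*

*(i) $A=I$, $T$ is nonexpansive, $U$ is quasi-nonexpansive with a $K$-Lipschitz derivative, and $\operatorname{dist}(0,\mathcal S)\le R$;*

*(ii) with probability at least $1/2$, each of the first $cR^2\min\{\sqrt K\varepsilon^{-3/2},\varepsilon^{-2}\}$ query points $x$ satisfies $\|Gx\|>\varepsilon$.*

*Proof.* With an absolute constant $C_0$ fixed below, put
$$n=\Big\lceil\sqrt{C_0/(K\varepsilon)}\Big\rceil,\quad\rho=12n\varepsilon,\quad m=\lfloor R^2/\rho^2\rfloor,\quad d=mn,\quad a=\frac\rho{\sqrt n},\quad\beta=\frac a{20d}.$$
For small $c$, we have $\rho\le R$. Hence $a\sqrt d\le R$ and

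$$\frac d2\ge\frac{R^2}{576\,n\varepsilon^2}\ge cR^2\min\{\sqrt K\varepsilon^{-3/2},\varepsilon^{-2}\}. \tag{17}$$

*The instance.* Choose a nondecreasing, 1-Lipschitz, $C^\infty$ function $\varphi$ that vanishes on $(-\infty,\beta/2]$, equals $s-\beta$ for $s\in[a/2,a]$, and is constant on $[2a,\infty)$. Then $0\le\varphi\le2a$. The mapping
$$\Theta\xi=\big(a,\varphi(\xi_1),\dots,\varphi(\xi_{d-1})\big)$$
is nonexpansive on $\mathbb R^d$. Its only fixed point $z$ has coordinates $z_l=a-(l-1)\beta\in[0.95a,a]$.

Divide the coordinates into $m$ consecutive blocks of length $n$. With $u=\xi-z$, define $W$ blockwise by
$$(W\xi)_{[b]}=\frac{\psi_b}n\,u_{[b]},\qquad\psi_b=\chi\big(\|u_{[b]}\|^2/\rho^2\big).$$
Since $W$ acts on orthogonal blocks, $W$ and its first two derivatives are bounded by $R/n$, $C/n$ and $C/(n\rho)$, respectively.

Let $\Pi$ be a smooth, nonexpansive radial mapping of $\mathbb R^\nu$, with bounded second derivative, such that $\Pi x=x$ for $\|x\|\le5R$ and $\|\Pi x\|\le6R$ everywhere. For a linear isometry $O\colon\mathbb R^d\to\mathbb R^\nu$ with columns $o_l$, define
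$$Tx=O\Theta(O^*\Pi x),\qquad U_0x=x-\chi\Big(\frac{\|x\|^2}{64R^2}\Big)OW(O^*x),\qquad U=(1-\delta)U_0+\delta T .$$

The mapping $T$ is nonexpansive and its range lies in the ball of radius $2R$. Hence $F(T)=\{Oz\}$. Also, $\|U_0x-Oz\|\le\|x-Oz\|$, since $U_0$ only shrinks orthogonal components of $x-Oz$. The same inequality then holds for $U$. By Lemma 1,
$$2\langle U'x,x-Oz\rangle\ge\delta\|T'x\|^2 .$$
Thus, for $\delta\in(0,1/3]$, we have $F(U)=\{Oz\}$ and $U$ is quasi-nonexpansive.

Take $\delta$ so small, independently of $O$, that the second derivative of $\delta T$ is bounded by $1/(n\rho)$. As $\rho\le R$, the second derivative of $U$ is then bounded by $C/(n\rho)=C/(12n^2\varepsilon)$. This is at most $K$ for a suitable $C_0$, which proves (i).

*A small residual requires the last coordinate.* We claim that

$$\|Gx\|\le\varepsilon\quad\Longrightarrow\quad\langle o_d,\Pi x\rangle>a/2. \tag{18}$$

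We have $\langle Gx,x-Oz\rangle\ge\langle T'x,x-Oz\rangle$ and $\|Tx-Oz\|\le2R$. Hence $\|Gx\|\ge\|x-Oz\|-2R$. So $\|Gx\|\le\varepsilon$ forces $\|x\|\le4R$, and $\Pi x=x$.

Put $\xi=O^*x$, $u=\xi-z$ and
$$g=O^*Gx=(1-\delta)W\xi+(1+\delta)(\xi-\Theta\xi).$$
With $u_0=0$, each coordinate $l$ in block $b$ satisfies
$$\Big(1+\frac{\psi_b}{2n}\Big)|u_l|\le|u_{l-1}|+|g_l| .$$
Over any block, $\sum_l|g_l|\le\sqrt n\,\varepsilon=a/12$.

Suppose that $|u_l|\le a/4$ at the index just before a block. Then $|u_l|\le a/3$ throughout the block, so $\psi_b=1$. At the last index of the block, we therefore have
$$|u_l|\le\Big(1+\frac1{2n}\Big)^{-n}\frac a4+\frac a{12}\le\frac a4 .$$
Induction over the blocks gives $|u_d|\le a/4$, and (18) follows.

*Queries reveal the coordinates slowly.* For $0\le j<d$, let $j^+=j+1$ if $(j\bmod n)\le n/2$, and let $j^+$ be the next multiple of $n$ otherwise. Suppose that

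$$|\langle o_l,\Pi x\rangle|<\beta/2\qquad\text{for all }l>j. \tag{19}$$

These inequalities persist near $x$, and $\varphi$ vanishes at the corresponding coordinates of $\xi=O^*\Pi x$. A block with at least half of its indices greater than $j$ has
$$\|u_{[b]}\|^2\ge\tfrac n2(0.9a)^2>\rho^2/3,$$
so it contributes nothing to $W\xi$. Every other block lies within the first $j^+$ coordinates. Moreover, $\Pi$ is the identity on a neighborhood of the support of the cutoff in $U_0$. Consequently, under (19), replacing the columns $o_l$ with $l>j^+$ by zero does not change $U$ or $T$ near $x$.

Set $j_0=0$ and $j_{k+1}=j_k^+$. Crossing a block takes at least $n/2$ steps, so $j_k\le2k<d$ for $k<d/2$.

Draw $O$ uniformly at random. Consider a modified run in which the query $x^k$ is answered with all columns beyond $j_{k+1}$ replaced by zero. In this run, $x^k$ depends only on the method's random seed and the first $j_k$ columns. Conditionally on these, each later column is uniform on the unit sphere of a subspace of dimension at least $\nu-d$. By Markov's inequality,
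$$\Pr\big(|\langle o_l,\Pi x^k\rangle|\ge\beta/2\big)\le\frac{144R^2}{\beta^2(\nu-d)},\qquad l>j_k .$$

There are at most $d^2$ pairs $(k,l)$ to consider. For large $\nu$, with probability at least $1/2$, every $x^k$ with $k<d/2$ therefore satisfies (19) with $j=j_k$. On this event, the modified and true runs coincide by induction, and (18) gives $\|Gx^k\|>\varepsilon$ for all $k<d/2$. By Fubini's theorem, some fixed $O$ has this property with probability at least $1/2$ over the seed. Together with (17), this proves (ii). $\square$

In the range of Theorem 4, the lower bound agrees up to an absolute factor with (12) for $A=I$, $M=\sqrt2K$ and $\eta=\infty$.

## 6. Concluding Remarks

For consistent problems satisfying (H), the dimension-free complexity of finding $\|Gx\|\le\varepsilon$ has order $\varepsilon^{-2}$ when the method moves along summed residuals, and order $\varepsilon^{-3/2}$ when it may use the two mappings separately. Inertia therefore does not improve the worst-case order of (2). Used as a probe of a single mapping, it leads to an optimal method that still needs no knowledge of $\|A\|$.

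The acceleration concerns $\|Gx\|$ and, under an error bound, the distance to $\mathcal S$. For $r(x)$, Theorem 2 retains the order $\eta^{-2}$ that follows from [7], and no improvement is claimed. The constants have not been optimized. Theorem 2 allows $T$ to be a metric projection, but the mappings $T$ in Section 5 are general nonexpansive mappings. Whether the two lower bounds persist for projections is left open.
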